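# Concentration of the whole spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent vectors in the unit ball of a Hilbert space we show that the sum of their outer products satisfies the Gaussian transportation inequality in the Bures–Wasserstein metric, up to a perturbation of bounded operator norm. No convexity, spectral gap or bound on the dimension is needed. Up to an additive constant, the eigenvalues of the Gram matrix then obey Bernstein's inequality as if they were independent Poisson variables. We also show that the entire spectrum of the empirical covariance operator is within $O(n^{-1/3})$ of its mean in $\ell_1$, and that this rate is optimal.

*Key words:* Concentration inequalities, transportation cost, random matrices

## 1. Introduction

Throughout, $\mathbf X=(X_1,\dots,X_n)$ consists of independent random vectors in the unit ball $\mathbb B$ of a real separable Hilbert space $\mathbb H$, and $\mu=\otimes_k\mu_k$ is its law. Nothing else is assumed about the $\mu_k$. Let $Q_xv=\langle v,x\rangle x$, and for $\mathbf x\in\mathbb B^n$ let
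$$T(\mathbf x)=\sum_k Q_{x_k}.$$
The Gram matrix $(\langle x_k,x_l\rangle)$ has the same nonzero eigenvalues as $T(\mathbf x)$. We list its eigenvalues as $\lambda_1(\mathbf x)\ge\dots\ge\lambda_n(\mathbf x)$ and write $\lambda_d=\lambda_d(\mathbf X)$. The empirical covariance operator $T(\mathbf X)/n$ has eigenvalues $\hat\lambda_d=\lambda_d/n$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $c,C$ are positive absolute constants.

The bounded difference inequality confines each $\lambda_d$ to a window of order $\sqrt n$ (Shawe-Taylor et al, 2005). The Hoffman–Wielandt inequality gives the same order for the vector $\lambda$ in $\ell_2$ (Rosasco et al, 2010). The convex distance inequality of Talagrand (1995) does better for convex functions of the data (Guionnet and Zeitouni, 2000), but the intermediate eigenvalues are not convex, and the resulting bounds deteriorate with $d$ (Alon et al, 2002; Meckes, 2004). The relative bounds of Gittens and Tropp (2011), Jirak and Wahl (2018) and Barzilai and Shamir (2024) involve dimensional factors, gap conditions or further distributional assumptions.

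Maurer (2010) proposed to control $\lambda_d$ through $\lambda_1$, and stated a Bernstein inequality with variance term of order $\mathbb E\lambda_1$. This application of his general theorem rests on his Proposition 11, by which the squared decreases of $\lambda_d$ under deletion of single vectors sum to at most $4\lambda_1$. That inequality fails: for $n$ orthonormal vectors and $d=n$ the sum is $n$, while $\lambda_1=1$. The test vector in its proof depends on the deleted index.

We take a different route and treat the operator $T(\mathbf X)$ as a whole. The Bures–Wasserstein distance of two positive operators of finite rank is
$$\rho(A,B)=\inf\{\|L-L'\|_2:\ LL^*=A,\ L'L'^*=B\}.$$
It is a metric, equal to the quadratic Wasserstein distance of the centered Gaussian measures with covariances $A$ and $B$ (Bhatia et al, 2019). If the $X_k$ were standard Gaussian vectors, the inequality of Talagrand (1996) would couple $\mathbf X$ to a sample $\mathbf Y$ of any other law $\nu$ so that $\mathbb E\rho(T(\mathbf X),T(\mathbf Y))^2\le 2KL(\nu,\mu)$, where $KL$ is the relative entropy. No such inequality is available for discrete distributions. We therefore allow a perturbation of bounded norm and set
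$$\rho_a(A,B)=\inf\{\rho(A+R,B+R'):\ 0\le R,R'\le aI,\ \ R,R'\text{ of finite rank}\}.$$
With this modification the Gaussian inequality holds for all distributions on the unit ball.

**Theorem 1.** *Let $a>1$ and let $\nu$ be any probability measure on $\mathbb B^n$. There is a coupling of $\mathbf X\sim\mu$ and $\mathbf Y\sim\nu$ such that*
$$\mathbb E\,\rho_a(T(\mathbf X),T(\mathbf Y))^2\le 100\Big(\frac a{a-1}\Big)^2KL(\nu,\mu).$$

For $a<1$ no constant independent of $n$ is possible (Proposition 6). We leave the case $a=1$ open, and we have not optimized the numerical constants. On the scale of the empirical covariance the perturbation has norm at most $a/n$. The proof starts from the coupling of Marton (1996), and shows that the vectors which it exchanges are almost orthogonal on every spectral scale of $T(\mathbf Y)$. The usual consequences of a transportation inequality follow.

**Corollary 2.** *Let $t\ge 0$.*

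*(i) If $\mathcal A,\mathcal B\subseteq\mathbb B^n$ and $\rho_4(T(\mathbf x),T(\mathbf y))\ge t$ for all $\mathbf x\in\mathcal A$, $\mathbf y\in\mathcal B$, then $\mu(\mathcal A)\mu(\mathcal B)\le e^{-t^2/800}$.*

*(ii) If $\Phi$ is 1-Lipschitz for $\rho$, and $|\Phi(A+R)-\Phi(A)|\le b$ whenever $0\le R\le 2I$, then*
$$\Pr\{\Phi(T(\mathbf X))-\mathbb E\Phi(T(\mathbf X))>2b+t\}\le e^{-t^2/400}.$$

The function $\Phi$ need not be convex and may depend on the eigenvectors. An example, with $b=\sqrt2$, is the restricted singular value $\inf_{v\in\Theta}\langle Av,v\rangle^{1/2}$ for an arbitrary set $\Theta\subseteq\mathbb B$. For the joint behaviour of the eigenvalues we obtain the following.

**Theorem 3.** *(i) For $w\in\mathbb R^n\setminus\{0\}$ and $t>0$,*
$$\Pr\Big\{\sum_d w_d(\lambda_d-\mathbb E\lambda_d)>2\|w\|_1+t\Big\}\le\exp\left(\frac{-t^2}{1600\sum_d w_d^2(\mathbb E\lambda_d+2)+800\|w\|_\infty t}\right).$$
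*(ii) For $d,k\ge1$ with $d+k-1\le n$, and for $s\ge0$, $t\ge s+4$,*
$$\Pr\{\lambda_d\le s\}\,\Pr\{\lambda_{d+k-1}\ge t\}\le\exp\left(\frac{-k(\sqrt t-\sqrt{s+4})^2}{800}\right).$$

With a single nonzero weight, (i) gives the bound stated by Maurer (2010), up to multiplicative and additive constants, and with $\mathbb E\lambda_d$ in place of $\mathbb E\lambda_1$.

Part (ii) has no counterpart for a single eigenvalue. It says that moving $k$ eigenvalues costs $k$ times as much as moving one. Let $\theta_d$ be the smallest median of $\lambda_d$. If the medians of the $k$ eigenvalues on either side of $\lambda_d$ are spaced at most $g$ apart, then $\lambda_d$ is confined to a window of order $1+kg+\sqrt{\theta_d/k}$. Small gaps, which obstruct perturbation theory, thus improve concentration. Much finer rigidity is known for matrices with independent entries (Pillai and Yin, 2014), but here the coordinates of each $X_k$ may depend on each other arbitrarily.

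It remains to find the typical distance of the whole spectrum from its mean. In trace norm the empirical covariance operator need not concentrate at all: for the uniform distribution on many more than $n$ orthonormal vectors its distance from its mean is almost 2. Its spectrum concentrates nonetheless, at a universal rate.

**Theorem 4.** *We have $\mathbb E\sum_d|\hat\lambda_d-\mathbb E\hat\lambda_d|\le122\,n^{-1/3}$, and for $\delta\in(0,1)$*
$$\Pr\Big\{\sum_d|\hat\lambda_d-\mathbb E\hat\lambda_d|\le\frac{122}{n^{1/3}}+\sqrt{\frac{2\ln(1/\delta)}n}\Big\}\ge1-\delta .$$

The proof uses a second idea. A perturbation of low rank cannot move many eigenvalues across a threshold without also changing the spectral projection, and the latter change is limited by Bessel's inequality. Combining this argument with Theorem 1 gives an empirical confidence region for the entire mean spectrum. It has the form of a chi-square bound with $n^{1/3}$ degrees of freedom, although there are $n$ eigenvalues.

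**Theorem 5.** *For $\delta\in(0,1)$, with the convention $0/0=0$,*
$$\Pr\left\{\sum_d\frac{(|\hat\lambda_d-\mathbb E\hat\lambda_d|-12/n)_+^2}{\hat\lambda_d+\mathbb E\hat\lambda_d}\le C\,\frac{n^{1/3}+\ln(1/\delta)}{n}\right\}\ge1-\delta .$$

The threshold in Theorem 1 and the powers of $n$ in the last two theorems cannot be improved.

**Proposition 6.** *Let $\mathbb H$ be infinite dimensional.*

*(i) For every $n$ there are $\mu$ and $\nu$ with $KL(\nu,\mu)\le1$ such that $\mathbb E\rho_a(T(\mathbf X),T(\mathbf Y))^2\ge(1-\sqrt a)^2\sqrt n/2$ for all couplings and all $a\in[0,1)$.*

*(ii) For every large $n$ there are identically distributed $X_k$ for which the sum in Theorem 4 has expectation at least $cn^{-1/3}$, and the sum in Theorem 5 has expectation at least $cn^{-2/3}$.*

In the example for (ii) the spectrum is a sorted histogram. The scale $n^{-1/3}$ has appeared in that commutative setting in work on profile maximum likelihood (Han and Shiragur, 2021).

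## 2. Proofs

Two deterministic lemmas lead to Theorem 1, from which we derive Corollary 2 and Theorem 3. We then estimate the eigenvalue counting function, prove Theorems 4 and 5, and finish with the examples.

The following facts are in Bhatia (1997). If $0\le R\le aI$, then adding $R$ increases each ordered eigenvalue by an amount in $[0,a]$ (Weyl). The $\ell_2$-distance between the ordered singular values of $L$ and $L'$ is at most $\|L-L'\|_2$ (Mirsky).

For $\xi,\xi'\in\mathbb R_+^n$ define
$$h_a(\xi,\xi')^2=\min_{u,u'\in[0,a]^n}\sum_d\Big(\sqrt{\xi_d+u_d}-\sqrt{\xi_d'+u_d'}\Big)^2=\sum_d\Big(\sqrt{\xi_d\vee\xi'_d}-\sqrt{(\xi_d\wedge\xi'_d)+a}\Big)_+^2 .$$
The first expression shows that $h_a^2$ is jointly convex.

**Lemma 7.** *(i) $\rho_{a+b}(A_1,A_3)\le\rho_a(A_1,A_2)+\rho_b(A_2,A_3)$, and likewise for $h$.*

*(ii) $h_a(\lambda(\mathbf x),\lambda(\mathbf y))\le\rho_a(T(\mathbf x),T(\mathbf y))$.*

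*(iii) With the supremum over self-adjoint $U$ of finite rank with $\|U\|\le1$,*
$$\rho_a(A,B)^2\le\sup_U\big\{2\operatorname{tr}U(A-B)-2a\|U\|_1-\operatorname{tr}U^2(A+B+aI)\big\}.$$

Proof. (i) Appending the same columns to $L$ and $L'$ shows that $\rho(A+R,B+R)\le\rho(A,B)$ for $R\ge0$. The triangle inequality through $A_2+R_1'+R_2$ therefore gives
$$\rho(A_1+R_1+R_2,\,A_3+R_1'+R_2')\le\rho(A_1+R_1,A_2+R_1')+\rho(A_2+R_2,A_3+R_2').$$
Now take infima. The argument for $h$ is the same.

(ii) This follows from the inequalities of Weyl and Mirsky.

(iii) We work in the finite dimensional span of the ranges of $A$ and $B$. Put
$$\Psi(A,B,U)=2\operatorname{tr}U(A-B)-\operatorname{tr}U^2(A+B).$$
If $A$ and $B$ are invertible, then $B=MAM$ with $M=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}>0$. The operator $U=(I-M)(I+M)^{-1}$ has norm at most one and satisfies $U(I-M^2)=(I-M)^2\ge U^2(I+M^2)$. Hence
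$$\Psi(A,B,U)=\operatorname{tr}\big[2U(I-M^2)-U^2(I+M^2)\big]A\ge\|A^{1/2}-MA^{1/2}\|_2^2\ge\rho(A,B)^2 .$$
By continuity $\rho(A,B)^2\le\max_{\|U\|\le1}\Psi(A,B,U)$ for all $A,B\ge0$.

The function $\Psi(A+R,B+R',U)$ is affine in $(R,R')$ and concave in $U$, on compact convex sets. By the minimax theorem $\rho_a(A,B)^2\le\max_U\min_{R,R'}\Psi(A+R,B+R',U)$. Given $U$, let $\Pi$ be the projection onto its positive eigenspaces, and choose $R'=a\Pi$ and $R=a(I-\Pi)$. □

The next lemma bounds $T(\mathbf z)$ by $aI$ plus a term which involves only inner products of distinct vectors.

**Lemma 8.** *Let $P_0,P_1,\dots$ be finitely many mutually orthogonal projections with sum $I$, and let $\Lambda=\sum_j4^jP_j$. For $\mathbf z\in\mathbb B^n$ put*
$$\omega(\mathbf z)^2=\sum_j4^{-j}\sum_{k\ne l}\langle P_jz_k,z_l\rangle^2 .$$
*Then for $a>1$ and every $U\ge0$ of finite rank*
$$\operatorname{tr}UT(\mathbf z)\le a\operatorname{tr}U+\frac{\sqrt5\,a}{a-1}\,\omega(\mathbf z)\sqrt{\operatorname{tr}U^2\Lambda}.$$

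Proof. Let $Z:\mathbb R^n\to\mathbb H$ have columns $z_k$, so that $T(\mathbf z)=ZZ^*$, and let $Z_j=P_jZ$. Split $Z_j^*Z_j=D_j+O_j$ into its diagonal and off-diagonal parts. With $o_j=\|O_j\|_2$ we have $\omega(\mathbf z)^2=\sum_j4^{-j}o_j^2$.

Let $O_j^+$ be the positive part of $O_j$ in the operator sense, and let $G_j=D_j+O_j^+$, with pseudoinverse $G_j^\dagger$. Since $Z_j^*Z_j\le G_j$, we can write $Z_j=K_j+L_j$ with
$$K_j=Z_jG_j^\dagger D_j,\qquad L_j=Z_jG_j^\dagger O_j^+ .$$
If $0\le R\le G_j$, then $RG_j^\dagger Z_j^*Z_jG_j^\dagger R\le RG_j^\dagger R\le R$. Thus $K_j^*K_j\le D_j$ and $L_j^*L_j\le O_j^+$.

Let $K=\sum_jK_j$ and $L=\sum_jL_j$. The $K_j$ have orthogonal ranges, so $K^*K\le\sum_jD_j=\operatorname{diag}(\|z_k\|^2)\le I$. Using $(x+y)^2\le ax^2+\frac a{a-1}y^2$ we get
$$\operatorname{tr}UT(\mathbf z)=\|U^{1/2}(K+L)\|_2^2\le a\operatorname{tr}U+\frac a{a-1}\operatorname{tr}ULL^* .$$

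To bound the last trace let $u_{ij}=\|P_iUP_j\|_2$. Then $\operatorname{tr}U^2\Lambda=\sum_{i,j}u_{ij}^2(4^i+4^j)/2$, and $\|L_iL_j^*\|_2^2=\operatorname{tr}(L_i^*L_iL_j^*L_j)\le o_io_j$. By Cauchy–Schwarz
$$\operatorname{tr}ULL^*\le\sum_{i,j}u_{ij}\sqrt{o_io_j}\le\sqrt{\operatorname{tr}U^2\Lambda}\,\Big(\sum_{i,j}\frac{2o_io_j}{4^i+4^j}\Big)^{1/2}.$$
The last sum equals $\sum_{i,j}\kappa_{i-j}(2^{-i}o_i)(2^{-j}o_j)$ with $\kappa_r=2/(2^r+2^{-r})$. Since $\sum_{r\in\mathbb Z}\kappa_r\le5$, it is at most $5\omega(\mathbf z)^2$. □

PROOF OF THEOREM 1. We may assume $KL(\nu,\mu)<\infty$. Let $\mathbf Y\sim\nu$, write $\mathbb E_{k-1}$ for the expectation given $Y_1,\dots,Y_{k-1}$, and let $f_k$ be the corresponding conditional density of $Y_k$ with respect to $\mu_k$. Define
$$p_k=\big(1-1/f_k(Y_k)\big)_+,\qquad q_k=(1-f_k)_+,\qquad r_k=q_k(Y_k),\qquad \tau_k=\int q_k\,d\mu_k=\mathbb E_{k-1}p_k .$$
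If $\tau_k=0$, then $p_k=r_k=0$, and quotients by $\tau_k$ are read as zero. Let
$$\alpha_1=\mathbb E\sum_kp_k^2,\qquad\alpha_2=\mathbb E\sum_k\int q_k^2\,d\mu_k .$$
Since $f_k\le1$ where $q_k>0$, we have $\mathbb E\sum_kr_k^2\le\alpha_2$. The chain rule for relative entropy and the inequality $f\ln f-f+1\ge(f-1)^2/(2\max\{f,1\})$ give
$$\alpha_1+\alpha_2\le2KL(\nu,\mu).\tag{1}$$

Marton's coupling is as follows. Given $\mathbf Y$, and independently for each $k$, set $X_k=Y_k$ with probability $1-p_k$. Otherwise call $k$ *exchanged* and draw $X_k$ from $q_k\,d\mu_k/\tau_k$. Given $(X_i,Y_i)_{i<k}$, the variable $X_k$ has $\mu_k$-density $\min\{f_k,1\}+q_k=1$, so $\mathbf X\sim\mu$.

With a further independent coin, call an exchanged index *stray* with probability $q_k(X_k)$, and *regular* with the remaining probability $f_k(X_k)$. The number $\sigma$ of stray indices has $\mathbb E\sigma=\alpha_2$. Let $V_k=Y_k$ if $k$ is exchanged, let $W_k=X_k$ if $k$ is regular, and let these vectors be zero otherwise. Then
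$$T(\mathbf Y)-T(\mathbf X)=T(\mathbf V)-T(\mathbf W)-\sum_{k\text{ stray}}Q_{X_k}.$$

We use Lemma 8 with $P_j$ the spectral projection of $T(\mathbf Y)+I$ for the interval $[4^j,4^{j+1})$, so that $\Lambda\le T(\mathbf Y)+I$. Let $\gamma=a/(a-1)$. For self-adjoint $U$ of finite rank with $\|U\|\le1$, apply the lemma to $(U^+,\mathbf V)$ and to $(U^-,\mathbf W)$. With Cauchy–Schwarz this gives
$$\operatorname{tr}U\big(T(\mathbf Y)-T(\mathbf X)\big)\le a\|U\|_1+\sigma+\sqrt5\,\gamma\sqrt{\omega(\mathbf V)^2+\omega(\mathbf W)^2}\sqrt{\operatorname{tr}U^2\Lambda}.$$
By Lemma 7 (iii) and $2xy-y^2\le x^2$,
$$\rho_a(T(\mathbf X),T(\mathbf Y))^2\le5\gamma^2\big(\omega(\mathbf V)^2+\omega(\mathbf W)^2\big)+2\sigma .\tag{2}$$

To estimate the right side, consider the seminorm defined by $[M]^2=\sum_j4^{-j}\|P_jMP_j\|_2^2$. It depends only on $\mathbf Y$, and $[M]\le\|M\|_2$. For real numbers $c_k$, using $c_kc_l\le(c_k^2+c_l^2)/2$,
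$$\Big[\sum_kc_kQ_{Y_k}\Big]^2\le\sum_kc_k^2\sum_j4^{-j}\langle T(\mathbf Y)P_jY_k,P_jY_k\rangle\le4\sum_kc_k^2 .\tag{3}$$
Given $\mathbf Y$ the $V_k$ are independent, and $\langle P_jV_k,V_l\rangle^2=\operatorname{tr}(P_jQ_{V_k}P_jQ_{V_l})$. Taking conditional expectations and adding the nonnegative terms with $k=l$, we find
$$\mathbb E(\omega(\mathbf V)^2\mid\mathbf Y)\le\big[\mathbb E(T(\mathbf V)\mid\mathbf Y)\big]^2 ,$$
and the same holds for $\mathbf W$. Since $\mathbb E(T(\mathbf V)\mid\mathbf Y)=\sum_kp_kQ_{Y_k}$, inequality (3) yields $\mathbb E\omega(\mathbf V)^2\le4\alpha_1$.

The $W_k$ are new vectors, to which (3) does not apply directly. We trade them for the vectors $Y_k$ at the price of a martingale. Let
$$M_k=\int q_k(x)f_k(x)Q_x\,d\mu_k(x)=\mathbb E_{k-1}(r_kQ_{Y_k}),\qquad\Xi_k=\frac{p_k}{\tau_k}M_k-r_kQ_{Y_k}.$$
Then
$$\mathbb E(T(\mathbf W)\mid\mathbf Y)=\sum_k\frac{p_k}{\tau_k}M_k=\sum_kr_kQ_{Y_k}+\sum_k\Xi_k .$$
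We have $\mathbb E_{k-1}\Xi_k=0$. Also $\|\Xi_k\|_2^2\le p_k^2+r_k^2$, because $\|M_k\|_2\le\tau_k$ and $p_kr_k=0$. Orthogonality of martingale differences gives $\mathbb E\|\sum_k\Xi_k\|_2^2\le\alpha_1+\alpha_2$. By (3) and $(2x+y)^2\le6x^2+3y^2$ it follows that $\mathbb E\omega(\mathbf W)^2\le6\alpha_2+3(\alpha_1+\alpha_2)$.

The expectation of the right side of (2) is therefore at most $(45\gamma^2+2)(\alpha_1+\alpha_2)$, and (1) completes the proof. □

PROOF OF COROLLARY 2. We use Theorem 1 with $a=2$, where the constant is 400. If $\nu$ is $\mu$ conditioned on a set $\mathcal A$ of positive measure, then $KL(\nu,\mu)=\ln(1/\mu(\mathcal A))$.

For (i), condition on $\mathcal A$ and on $\mathcal B$, and glue the two couplings along $\mathbf X$. Lemma 7 (i) gives $t^2\le800\big(\ln(1/\mu(\mathcal A))+\ln(1/\mu(\mathcal B))\big)$.

For (ii), note that $|\Phi(A)-\Phi(B)|\le2b+\rho_2(A,B)$. Conditioning on the event $\mathcal A$ in question gives $2b+t\le2b+\sqrt{400\ln(1/\mu(\mathcal A))}$. □

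PROOF OF THEOREM 3. (i) Let $F=\sum_dw_d\lambda_d$, $K=400$ and $0<\beta<1/(K\|w\|_\infty)$. Let $\nu$ have $\mu$-density proportional to $e^{\beta F}$. By Theorem 1 and Lemma 7 (ii) there are a coupling and random numbers $x_d\in\lambda_d(\mathbf X)+[0,2]$, $y_d\in\lambda_d(\mathbf Y)+[0,2]$ with
$$\mathbb E\sum_d(\sqrt{y_d}-\sqrt{x_d})^2\le K\cdot KL(\nu,\mu).$$
For $s<1$, maximization over $\sqrt y$ shows that $s(y-x)\le(\sqrt y-\sqrt x)^2+s^2x/(1-s)$. Apply this with $s=K\beta w_d$ and sum over $d$. With $v=\sum_dw_d^2(\mathbb E\lambda_d+2)$ we obtain
$$\ln\mathbb Ee^{\beta(F-\mathbb EF)}=\beta\,\mathbb E\big(F(\mathbf Y)-F(\mathbf X)\big)-KL(\nu,\mu)\le2\beta\|w\|_1+\frac{Kv\beta^2}{1-K\|w\|_\infty\beta}.$$
Markov's inequality with $\beta=t/(2Kv+K\|w\|_\infty t)$ gives the claim.

(ii) If $\lambda_d(\mathbf x)\le s$ and $\lambda_{d+k-1}(\mathbf y)\ge t$, then each of the indices $d,\dots,d+k-1$ contributes at least $(\sqrt t-\sqrt{s+4})^2$ to $h_4(\lambda(\mathbf x),\lambda(\mathbf y))^2$. Apply Lemma 7 (ii) and Corollary 2 (i). □

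We turn to Theorem 4. The low rank of the summands enters through the following inequality.

**Lemma 9.** *Let $\psi(t)=\min\{(t-s)_+,\eta\}$ with $\eta>0$. If $A$ and $D$ are symmetric matrices and $D$ has rank at most two, then*
$$\big(\operatorname{tr}\psi(A+D)-\operatorname{tr}\psi(A)\big)^2\le2\operatorname{tr}D\big(\psi(A+D)-\psi(A)\big).$$

Proof. After convolution with a narrow Gaussian it suffices to treat smooth $\psi$ whose derivative is unimodal with values in $[0,1]$. The divided differences then satisfy
$$\psi^{[1]}(x,y)\ge\min\{\psi'(x),\psi'(y)\}\ge\psi'(x)\psi'(y).$$
Let $A_t=A+tD$ have eigenvalues $a_i$. In a corresponding eigenbasis $\frac d{dt}\psi(A_t)$ has entries $\psi^{[1]}(a_i,a_j)D_{ij}$ (Bhatia, 1997, Theorem V.3.3). With $R=\psi'(A_t)$ we get
$$\frac d{dt}\operatorname{tr}D\psi(A_t)\ge\|R^{1/2}DR^{1/2}\|_2^2\ge\frac12(\operatorname{tr}RD)^2=\frac12\Big(\frac d{dt}\operatorname{tr}\psi(A_t)\Big)^2,$$
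because $R^{1/2}DR^{1/2}$ has rank at most two. Integrate over $[0,1]$ and use Jensen's inequality. □

From now on $\mathbf X'$ is an independent copy of $\mathbf X$, and a prime marks a quantity computed from $\mathbf X'$. Bounded differences alone would give order $n^{2/3}$ for each dyadic range of eigenvalues. The next result gains a power on the lower ranges, so that they can be summed without loss.

**Proposition 10.** *For $0<t\le n$,*
$$\mathbb E\sum_d|\lambda_d\wedge t-\lambda_d'\wedge t|\le120\,n^{5/8}t^{1/16}.$$

Proof. Let $T=T(\mathbf X)$ and $N(s)=\#\{d:\lambda_d>s\}$, so that $N(s)\le n/s$. Since both spectra are ordered, the sum in the statement equals $\int_0^t|N-N'|\,ds$.

Fix $0<b\le n$ and divide $(b,2b]$ into $m$ intervals $(s_i,s_i+\eta]$ of length $\eta=b/m$. Put
$$\psi_i(x)=\min\{(x-s_i)_+,\eta\},\qquad G_i=\psi_i(T),\qquad F_i=\operatorname{tr}G_i=\int_{s_i}^{s_i+\eta}N\,ds .$$
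On the $i$-th interval $N$ differs from its average $F_i/\eta$ by at most $N(s_i)-N(s_i+\eta)$. These differences sum to at most $n/b$. Hence
$$\mathbb E\int_b^{2b}|N-N'|\,ds\le\Big(m\sum_i\mathbb E(F_i-F_i')^2\Big)^{1/2}+\frac{2n}m .\tag{4}$$

We first bound the fluctuations of the operators $G_i$. On the span of both samples choose orthonormal eigenbases of $T$ and $T'$, with eigenvalues $x_p$ and $y_q$. The squared inner products $c_{pq}$ of the basis vectors form a doubly stochastic matrix, and $\|\psi(T)-\psi(T')\|_2^2=\sum_{p,q}c_{pq}(\psi(x_p)-\psi(y_q))^2$ for every function $\psi$. Moreover
$$\sum_i(\psi_i(x)-\psi_i(y))^2\le\eta\,|x-y|\,1\{x\vee y>b\}.$$
By Cauchy–Schwarz $\sum_i\|G_i-G_i'\|_2^2\le\eta\|T-T'\|_2\sqrt{N(b)+N'(b)}$. Independence gives $\mathbb E\|T-T'\|_2^2\le2n$, so
$$\sum_i\mathbb E\|G_i-G_i'\|_2^2\le2\eta n/\sqrt b .\tag{5}$$

For $J\subseteq\{1,\dots,n\}$ let $\mathbb E_J$ denote integration over the $X_l$ with $l\in J$. Let $\mathbf X^{(k)}$ be $\mathbf X$ with $X_k$ replaced by $X_k'$. For $k\in J$ and a function $H$ with values in a Hilbert space put
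$$\partial_{J,k}H=\mathbb E_{J\setminus k}\big(H(\mathbf X)-H(\mathbf X^{(k)})\big).$$
Then $\mathbb E\|\partial_{J,k}H\|^2=2\,\mathbb E\|(\mathbb E_{J\setminus k}-\mathbb E_J)H\|^2$. For fixed $J$ the operators $\mathbb E_{J\setminus k}-\mathbb E_J$ are mutually orthogonal projections which annihilate constants. Bessel's inequality gives
$$\sum_{k\in J}\mathbb E\|\partial_{J,k}H\|^2\le\mathbb E\|H-H'\|^2 .\tag{6}$$
Averaging the martingale decomposition of the variance over all orderings of the variables, as in Chatterjee (2008), gives
$$\mathbb E\|H-H'\|^2=\sum_{j=1}^n\frac1j\binom nj^{-1}\sum_{|J|=j}\sum_{k\in J}\mathbb E\|\partial_{J,k}H\|^2 .\tag{7}$$

We bound the first and fourth moments of $\partial_{J,k}F_i$. Adding one vector to a sample increases $N$ pointwise, and increases $\int_0^\infty N\,ds$ by at most one. Therefore $\sum_i|\partial_{J,k}F_i|\le2$.

Next let $D=Q_{X_k}-Q_{X_k'}$. It has rank at most two, satisfies $\|D\|_2^2\le2$, and does not depend on the variables in $J\setminus k$. By Jensen's inequality and Lemma 9,
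$$(\partial_{J,k}F_i)^2\le2\operatorname{tr}(D\,\partial_{J,k}G_i),\qquad\text{so}\qquad(\partial_{J,k}F_i)^4\le8\|\partial_{J,k}G_i\|_2^2 .$$
By (5) and (6) the fourth moments, summed over $i$ and $k\in J$, are at most $16\eta n/\sqrt b$. For $|J|=j$, Hölder's inequality now yields
$$\sum_i\sum_{k\in J}\mathbb E(\partial_{J,k}F_i)^2\le(2j)^{2/3}\big(16\eta n/\sqrt b\big)^{1/3}.$$
Insert this in (7) and use $\sum_{j\le n}j^{-1/3}\le\frac32n^{2/3}$ to get
$$\sum_i\mathbb E(F_i-F_i')^2\le6n\,\eta^{1/3}b^{-1/6}.$$

The right side of (4) is thus at most $\sqrt{6n}\,b^{1/12}m^{1/3}+2n/m$. For $m=\lceil n^{3/8}b^{-1/16}\rceil\le2n^{3/8}b^{-1/16}$ this is at most $5.1\,n^{5/8}b^{1/16}$. Finally sum over $b=2^{-l}t$, $l\ge1$, using $\sum_{l\ge1}2^{-l/16}<23$. □

PROOF OF THEOREM 4. For $d\ge n^{1/3}$ both $\lambda_d$ and $\lambda_d'$ are at most $n^{2/3}$. By Proposition 10 with $t=n^{2/3}$, these indices contribute at most $120n^{2/3}$ to $\mathbb E\sum_d|\lambda_d-\lambda_d'|$. By Cauchy–Schwarz and Mirsky's inequality the other indices contribute at most $n^{1/6}\,\mathbb E\|T-T'\|_2\le\sqrt2\,n^{2/3}$. Jensen's inequality gives the first assertion.

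Replacing one vector changes $\sum_d|\lambda_d-\mathbb E\lambda_d|$ by at most 2. By the bounded difference inequality (McDiarmid, 1998) this sum exceeds its mean by $u$ with probability at most $e^{-u^2/(2n)}$, which gives the second assertion. □

PROOF OF THEOREM 5. The medians $\theta_d$ are nonincreasing, and $\theta_d\le n/d$. We first show that
$$\mathbb E\,h_4(\lambda,\theta)^2\le Cn^{1/3}.\tag{8}$$
By Theorem 3 (ii) with $k=1$, each term of $h_4(\lambda,\theta)^2$ exceeds $u$ with probability at most $4e^{-u/800}$. So the indices $d<n^{1/3}$ contribute at most $Cn^{1/3}$. For the other indices $\lambda_d\vee\theta_d\le n^{2/3}$.

Fix $0<b\le n^{2/3}$ and put
$$Z_d=(|\lambda_d-\theta_d|-4)_+\,1\{\lambda_d\vee\theta_d\le b\}.$$
If $b/2<\lambda_d\vee\theta_d\le b$, the $d$-th term of $h_4(\lambda,\theta)^2$ is at most $2Z_d^2/b$. Since $\theta_d\wedge b$ is a median of $\lambda_d\wedge b$, and a median minimizes the mean absolute deviation, Proposition 10 gives
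$$\mathbb E\sum_dZ_d\le L_b:=120\,n^{5/8}b^{1/16}.$$

For $0<u\le b$ group the indices with $\theta_d\le b$ by the value of $\lfloor\theta_d/u\rfloor$. There are at most $2b/u$ groups, each of the form $\{d_0,\dots,d_1\}$. If $d$ lies in such a group and $Z_d>2u$, then
$$\theta_{d_0}+4+u\le\lambda_d\le b\qquad\text{or}\qquad0\le\lambda_d\le\theta_{d_1}-4-u .$$
By Theorem 3 (ii) these events have probability at most $2\exp(-ku^2/(3200b))$, with $k=d-d_0+1$ and $k=d_1-d+1$ respectively. Summing the geometric series in each group gives
$$\sum_d\Pr\{Z_d>2u\}\le Cb^2/u^3,$$
and for $u>b$ the left side vanishes.

Splitting at a level $v>0$ we obtain $\mathbb E\sum_dZ_d^2\le vL_b+Cb^2/v$. For $v=b/\sqrt{L_b}$ this is at most $Cb\sqrt{L_b}$. The terms with $b/2<\lambda_d\vee\theta_d\le b$ therefore contribute at most $C\sqrt{L_b}$ to the left side of (8). Summation over $b=2^{-l}n^{2/3}$, $l\ge0$, proves (8).

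Let $H$ be the right side of (8). The set $\mathcal A=\{\mathbf x:h_4(\lambda(\mathbf x),\theta)^2\le2H\}$ has measure at least $1/2$. By Corollary 2 (i) and Lemma 7 (ii), with probability at least $1-\delta$,
$$\inf_{\mathbf x\in\mathcal A}h_4(\lambda,\lambda(\mathbf x))^2\le800\ln(2/\delta).$$
By convexity $h_4(\mathbb E\lambda,\theta)^2\le H$. On the event above Lemma 7 (i) then gives
$$h_{12}(\lambda,\mathbb E\lambda)\le\sqrt{800\ln(2/\delta)}+\sqrt{2H}+\sqrt H .$$
It remains to use $(x-y-12)_+^2/(x+y)\le4(\sqrt x-\sqrt{y+12})_+^2$ for $x\ge y\ge0$, and to divide by $n$. □

PROOF OF PROPOSITION 6. Let $e_1,e_2,\dots$ be orthonormal.

(i) Let $X_k$ be $e_k$ or $0$ with equal probabilities. Under $\nu$ let the coordinates be independent, with probability $(1+n^{-1/2})/2$ for $e_k$ and the remaining probability for $0$. Each coordinate has relative entropy at most $1/n$, so $KL(\nu,\mu)\le1$. Both $T(\mathbf X)$ and $T(\mathbf Y)$ are projections, and their expected ranks differ by $\sqrt n/2$. By Lemma 7 (ii), $\rho_a^2$ is at least $(1-\sqrt a)^2$ times the absolute difference of the ranks.

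(ii) Let $r=\lfloor n^{1/3}\rfloor$ and $\gamma=2/(r(3r+1))$. Let $X_k=e_j$ with probability $\pi_j=\gamma(r+j)$, for $j=1,\dots,r$. Then $\lambda_1,\dots,\lambda_r$ are the ordered counts of the $e_j$. For an integer $0\le i\le n$ the function $g(\pi)=\binom ni\pi^i(1-\pi)^{n-i}$ is unimodal on $[0,1]$, with integral $1/(n+1)$. The $\pi_j$ have spacing $\gamma$, and $g(\pi_j)\le C/\sqrt{n\pi_j(1-\pi_j)}\le C/r$. Therefore
$$\sum_{d\le r}\Pr\{\lambda_d=i\}=\sum_jg(\pi_j)\le\frac1{(n+1)\gamma}+\max_jg(\pi_j)\le\frac Cr .$$
Each $\lambda_d$ with $d\le r$ is thus integer valued with all atoms at most $C/r$. For large $n$ it follows that
$$\mathbb E\sum_d(|\lambda_d-\mathbb E\lambda_d|-12)_+\ge cr^2 .$$
This gives the first assertion. The second follows from Cauchy–Schwarz, since $\sum_d(\lambda_d+\mathbb E\lambda_d)=2n$. □
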